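# Minimax Rates for M-Regression under Quasi-associated Data, with k Nearest Neighbors Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much quasi-association slows down nonparametric M-regression. The covariate lies in a Hilbert space, with small ball probabilities of order $r^d$ and joint small ball probabilities $O(r^{2d})$. The regression function is $\beta$-Hölder with $\beta\le1$, and the covariances at lag $j$ are bounded by a nonincreasing sequence $\omega_j\to0$. For every such sequence we bound the integrated and pointwise risks of the k nearest neighbors (kNN) M-estimator with a bounded score and a smooth kernel. On the unit cube, or on a self-similar set when $d$ is not an integer, these bounds at the best $k$ are the minimax rates, even for positively associated data. There, the rate of independent data survives if and only if $\omega_j=O(j^{-1-2/d})$ for the integrated risk, and if and only if $\omega_j=O(j^{-2-2/d})$ for the pointwise risk. For polynomial $\omega_j$ we also find the exact rate in the supremum norm on the same sets. On the cube, the minimax rates extend to every $\beta>0$.

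**Keywords:** kNN method; Quasi-associated data; M-regression; Minimax rate; Functional data

**MSC 2020 No.:** 62G08, 62G35, 62C20

## 1. Introduction

M-estimation, which goes back to Huber (1964), protects a regression estimate against heavy-tailed responses. Its kernel version was studied by Boente and Fraiman (1989) and, for functional covariates, by Azzedine et al. (2008). For functional kNN smoothing we refer to Burba et al. (2009) and Kara et al. (2017).

Quasi-association was introduced by Bulinski and Suquet (2001) and carried to Hilbert spaces by Douge (2010). It includes the association of Esary et al. (1967), and its appeal is that dependence is measured by ordinary covariances. Kernel estimation under such conditions is treated by Roussas (1991), Doukhan and Louhichi (2001), Masry (2002) and Attaoui et al. (2015). Douge (2018) proves asymptotic normality for Hilbertian regression under polynomial covariance decay. Our starting point is Bellatrach et al. (2022), who study the kNN M-estimator under exponential decay and bounded joint densities. Recent kNN results under other dependence conditions include Bouka (2026) and Gao et al. (2026).

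These works give sufficient conditions for a particular method to behave well. They do not say how fast the covariances must decay, or what can be achieved when they decay more slowly. Minimax results are known for dependent errors with a fixed design (Hall and Hart (1990)), and with a random design independent of the errors (Yang (2001)). In those models summable covariances cost nothing. We know of no minimax theory in which the pairs of covariate and response form a general quasi-associated sequence.

Our objective is to provide one. Assume that the design has dimension $d$, that joint small ball probabilities are $O(r^{2d})$, and that the regression function is $\beta$-Hölder with $\beta\le1$. We show that the kNN M-estimator, with a bounded score, a smooth kernel and the best $k$, has squared risk at most a constant times

$$
\min_{1\le k\le n}\left\{\Big(\frac kn\Big)^{2\beta/d}+\frac1k+\frac1n\sum_{j=1}^n\min\Big(1,\ \omega_j\Big(\frac nk\Big)^{\gamma}\Big)\right\}.
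$$

Here $\gamma=1+2/d$ for the integrated risk and $\gamma=2+2/d$ for the pointwise risk. On the cube and its self-similar analogues, no estimator does better once the constant defining the model is large enough. In particular, summable covariances can make the rates of Stone (1982) unattainable, and the integrated and pointwise rates can differ by a power of $n$.

Several tools are borrowed. The pointwise variance bound is the usual split into short and long lags, as in Masry (2002) and Douge (2018). Summing covariances over locations before bounding them is known for mixing sequences (Viennet (1997); Rio (2017), Chapter 1), and we take the use of random signs from Rio. The uniform bound combines medians over blocks (Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing data) with the characteristic function argument of Newman (1980). The lower bounds rest on a new construction, in which slowly varying hidden variables displace the covariates very slightly.

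Section 2 presents the model and Section 3 the hypotheses. Section 4 contains the results and their proofs. Section 5 illustrates the rates, and Section 6 concludes.

## 2. The model and the estimator

Let $W_i=(A_i,B_i)$, $i\in\mathbb Z$, be strictly stationary in $\mathcal G\times\mathbb R$, where $\mathcal G$ is a separable Hilbert space with orthonormal basis $(e_l)$. Let $\mu$ be the law of $A_0$, $S$ its support, and $\mathcal B(x,r)$ a closed ball. For a score $\psi$, the M-regression function $\vartheta$ is defined by

$$
\mathbb E[\psi(B_0-\vartheta(A_0))\mid A_0]=0. \tag{1}
$$

Put $W_i^0=B_i$ and $W_i^l=\langle A_i,e_l\rangle$, and suppose that these variables are square integrable. The sequence is *quasi-associated* if

$$
|\mathrm{Cov}(F,G)|\le \mathrm{Lip}(F)\,\mathrm{Lip}(G)\sum_{i\in I,\,j\in J}\ \sum_{l,l'\le D}|\mathrm{Cov}(W_i^l,W_j^{l'})|
$$

for all $D$, all disjoint finite sets $I,J$, and all bounded Lipschitz functions $F$ of $(W_i^l)_{i\in I,l\le D}$ and $G$ of $(W_j^l)_{j\in J,l\le D}$. The Lipschitz constants refer to the $\ell^1$ norm. The covariance coefficient at lag $j$ is

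$$
\Delta_j=\sum_{l,l'\ge0}|\mathrm{Cov}(W_0^l,W_j^{l'})|.
$$

Equip $\mathcal G\times\mathbb R$ with the distance $\|x-x'\|+|y-y'|$. Let $F$ and $G$ be bounded functions of $(W_i)_{i\in I}$ and $(W_j)_{j\in J}$ that are $\lambda$-Lipschitz in each observation. Projecting and letting $D\to\infty$ gives

$$
|\mathrm{Cov}(F,G)|\le\lambda^2\sum_{i\in I,\,j\in J}\Delta_{|i-j|}. \tag{2}
$$

We call the sequence *positively associated* if $\mathrm{Cov}(F,G)\ge0$ for all bounded coordinatewise nondecreasing functions of disjoint sets of observations. This is the weak association of Burton et al. (1986). It is well known to imply quasi-association. Indeed, it extends to square integrable functions by truncation. One then applies it to $\mathrm{Lip}(F)\Sigma_I\pm F$ and $\mathrm{Lip}(G)\Sigma_J\pm G$, where $\Sigma_I$ and $\Sigma_J$ are the sums of the arguments.

### 2.1. The kNN M-estimator

Let $E_k(x)$ be the distance from $x$ to its $k$th nearest neighbor among $A_1,\dots,A_n$. For a kernel $L$, consider the equation in $t$

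$$
\sum_{i=1}^nL\Big(\frac{\|A_i-x\|}{E_k(x)}\Big)\psi(B_i-t)=0. \tag{3}
$$

The estimator $\widehat\vartheta_k(x)$ is the midpoint of its interval of solutions, truncated to $[-K,K]$, with $K$ as below. We set $\widehat\vartheta_k(x)=0$ if $E_k(x)=0$ or if all weights vanish.

## 3. Hypotheses and notations

Fix real numbers $d>0$, $0<\beta\le1$, $b>0$ and $K\ge1$, and a nonincreasing sequence $\omega_j\to0$.

**(H1)** $K^{-1}r^d\le\mu(\mathcal B(x,r))\le Kr^d$ for $x\in S$ and $0<r\le1$.

**(H2)** Equation (1) holds, $|\vartheta|\le K$, and $\mathbb P(|B_0-\vartheta(A_0)|\le b/2\mid A_0)\ge1/K$.

**(H3)** $|\vartheta(x)-\vartheta(x')|\le K\|x-x'\|^\beta$ on $S$.

**(H4)** The sequence is quasi-associated, and $\Delta_j\le\omega_j$ for $j\ge1$.

**(H5)** $\mathbb P(A_0\in\mathcal B(x,r),A_j\in\mathcal B(x,r))\le Kr^{2d}$ for $x\in S$, $0<r\le1$ and $j\ge1$.

**(H6)** The score $\psi$ is odd, nondecreasing, bounded and Lipschitz. Its slopes on $[-3b,3b]$ are bounded away from zero.

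**(H7)** The kernel $L:[0,\infty)\to[0,\infty)$ has a Lipschitz derivative, vanishes on $[1,\infty)$ and is positive on $[0,1/2]$.

Hypotheses (H6) and (H7) are assumed throughout. Let $\mathcal P(S)$ be the class of processes with support $S$ that satisfy (H1)–(H5). The three risks of an estimator $T$ are

$$
R_1(T)=\mathbb E\!\int|T-\vartheta|^2d\mu,\qquad R_2(T)=\sup_{x\in S}\mathbb E|T(x)-\vartheta(x)|^2,\qquad R_\infty(T)=\mathbb E\sup_S|T-\vartheta|^2 .
$$

Put $\gamma_1=1+2/d$, $\gamma_2=2+2/d$, and

$$
\Omega_n(u)=\frac1n\sum_{j=1}^n\min\Big(1,\frac{\omega_j}u\Big),\qquad Q_{n,k}(\gamma)=\Big(\frac kn\Big)^{2\beta/d}+\frac1k+\Omega_n\Big(\Big(\frac kn\Big)^{\gamma}\Big).
$$

Let $r_n(\gamma)=\min_{1\le k\le n}Q_{n,k}(\gamma)$. Note that $\Omega_n(u)$ is nonincreasing and $u\,\Omega_n(u)$ is nondecreasing.

The lower bounds use the following design. Let $D=\lceil d\rceil\le\dim\mathcal G$ and $\varrho=2^{-D/d}\le1/2$, and identify $\mathbb R^D$ with the span of $e_1,\dots,e_D$. Let $\mu_d$ be the law of $(1-\varrho)\sum_{i\ge0}\varrho^i\xi_i$, where the $\xi_i$ are independent and uniform on $\{0,1\}^D$. Let $S_d$ be its support.

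When $h$ is a power of $\varrho$, the measure $\mu_d$ consists of $h^{-d}$ rescaled copies of itself, each of mass $h^d$. They lie in cubes of side $h$ with disjoint interiors. Hence $\mu_d$ satisfies (H1) for large $K$. For integer $d$ it is the uniform law on $[0,1]^d$.

The letters $c,C$ denote positive constants that depend only on $d,\beta,b,K,\psi,L$. In statements about $\omega_j=\omega_1j^{-\alpha}$, where $\alpha,\omega_1>0$, they may also depend on $\alpha$ and $\omega_1$.

Points are *$h$-separated* if their mutual distances are at least $h$. By (H1) and a volume count, an $h$-separated subset of $S$ with $h\le1$ has at most $Ch^{-d}$ points. At most $C$ of them lie in any ball of radius $3h$.

**Remark 3.1.** Huber's score and the kernel $(1-u^2)_+^2$ satisfy (H6) and (H7). Hypothesis (H5) is the small ball form of the bounded joint densities of Bellatrach et al. (2022). Proposition 4.1 shows that the integrated rate usually does not need it. Hypothesis (H1) covers curves of finite intrinsic dimension. It excludes exponentially small ball probabilities, such as those of Brownian motion.

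## 4. Results

### 4.1. Integrated and pointwise rates

**Theorem 4.1.** Let $\nu\in\{1,2\}$ and $n\ge1$.

(i) For every $S$, every process in $\mathcal P(S)$ and every $1\le k\le n$,

$$
R_\nu(\widehat\vartheta_k)\le C\,Q_{n,k}(\gamma_\nu).
$$

(ii) There is $K_0=K_0(d,b)$ such that, for $K\ge K_0$,

$$
\inf_T\ \sup_{\mathcal P(S_d)}R_\nu(T)\ge c\,r_n(\gamma_\nu).
$$

This lower bound already holds for positively associated processes in which $A_0$ has law $\mu_d$ and $B_0-\vartheta(A_0)$ is standard logistic and independent of $A_0$.

The constants do not depend on $(\omega_j)$.

**Proof:**

(i) Put $h=h_k:=2(3Kk/n)^{1/d}$. If $h>1$, the claim follows from the truncation. Otherwise, Lemma 4.3 below gives bounded random variables $U(x)\ge0$ such that

$$
|\widehat\vartheta_k(x)-\vartheta(x)|\le C\,(h^\beta+U(x)),\qquad x\in S. \tag{4}
$$

It also gives, for all $h$-separated $x_1,\dots,x_l\in S$,

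$$
\sum_{a=1}^l\mathbb E\,U(x_a)^2\le Cl\Big\{\frac1k+\Omega_n(l\,h^{2d+2})\Big\}. \tag{5}
$$

Since $h^d\ge k/n$, the choice $l=1$ proves the case $\nu=2$.

For $\nu=1$, choose points $x_1,x_2,\dots$ successively. Take $x_a$ in the part of $S$ not covered by the earlier balls $\mathcal B(x_{a'},h)$, with $\mathbb EU(x_a)^2$ at least half of its supremum on that part. The procedure stops after $l\le Ch^{-d}$ steps. By (H1), (5) and the monotonicity of $u\,\Omega_n(u)$,

$$
\int\mathbb EU^2\,d\mu\le 2Kh^d\sum_{a=1}^l\mathbb EU(x_a)^2\le C\Big\{\frac1k+\Omega_n(h^{d+2})\Big\}. \tag{6}
$$

Together with (4), this proves (i).

(ii) Let $V(h)=\max\{(nh^d)^{-1},\Omega_n(h^{d\gamma_\nu})\}$, so that $V(1)\le1$. Let $h\le1$ be the smallest power of $\varrho$ with $V(h)\le h^{2\beta}$. Since $V(\varrho h)\le CV(h)$, minimality gives $V(h)\ge ch^{2\beta}$. Also $nh^d\ge1$, and the choice $k=\lceil nh^d\rceil$ shows that $r_n(\gamma_\nu)\le Ch^{2\beta}$.

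Apply Lemma 4.5 below, with $l=h^{-d}$ if $\nu=1$ and with $l=1$ if $\nu=2$. In both cases $lh^{2d+2}=h^{d\gamma_\nu}$. We obtain models with regression functions

$$
\vartheta_\theta=\delta\sum_{a\le l}\theta_ag_a,\qquad\theta\in\{-1,1\}^l.
$$

The sets $\{g_a\ne0\}$ are disjoint, $\int g_a^2\,d\mu_d\ge ch^d$, and $\sup_{S_d}|g_a|\ge c$. Changing one sign gives a Kullback divergence of at most $C\delta^2/V(h)$.

Take for $\delta$ a small multiple of $h^\beta$, so that this divergence is at most $1/2$. Assouad's lemma for $\nu=1$, and the two-point bound for $\nu=2$, give a risk of at least $c\delta^2$ (Tsybakov (2009), Chapter 2). ∎

The first lemma shows that all locations together obey the covariance bound of a single location.

**Lemma 4.1.** Assume (H1) and (H4). Let $x_1,\dots,x_l\in S$ be $h$-separated, with $h\le1$, and let $I,J$ be disjoint finite sets. Let $F_a$ and $G_a$ be bounded complex functions of $(W_i)_{i\in I}$ and $(W_j)_{j\in J}$, each $\lambda$-Lipschitz in each observation. Suppose that they do not change when an observation moves between two positions whose covariates are both outside $\mathcal B(x_a,3h)$. Then, with $\mathrm{Cov}(F,G)=\mathbb EFG-\mathbb EF\,\mathbb EG$,

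$$
\sum_{a=1}^l|\mathrm{Cov}(F_a,G_a)|\le C\lambda^2\sum_{i\in I,\,j\in J}\omega_{|i-j|}.
$$

**Proof:**

After multiplying each $F_a$ by a constant of modulus one, we may assume that every covariance is nonnegative. For independent symmetric signs $\sigma_a$,

$$
\sum_a\mathrm{Cov}(F_a,G_a)=\mathbb E_\sigma\,\mathrm{Cov}\Big(\sum_a\sigma_aF_a,\ \sum_a\sigma_aG_a\Big).
$$

Moving one observation affects at most $C$ terms of each sum. Both sums are therefore $C\lambda$-Lipschitz in each observation. Apply (2) to their real and imaginary parts. ∎

Call a real function $f$ on $\mathcal G\times\mathbb R$ *localized at $(x,h)$* if $|f|\le1$, if $f$ is $h^{-1}$-Lipschitz, and if $f(x',y)=0$ for $\|x'-x\|>3h$. Write

$$
Z(f)=\frac1{nh^d}\sum_{i=1}^n\{f(W_i)-\mathbb Ef(W_0)\}.
$$

**Lemma 4.2.** Assume (H1), (H4) and (H5). If $x_1,\dots,x_l\in S$ are $h$-separated, $h\le1$, and $f_a$ is localized at $(x_a,h)$, then

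$$
\sum_{a=1}^l\mathbb EZ(f_a)^2\le Cl\Big\{\frac1{nh^d}+\Omega_n(l\,h^{2d+2})\Big\}.
$$

**Proof:**

Put $s_j=\sum_a|\mathrm{Cov}(f_a(W_0),f_a(W_j))|$. By (H1), $s_0\le Clh^d$. For $j\ge1$, (H1) and (H5) give $s_j\le Clh^{2d}$, while Lemma 4.1 gives $s_j\le C\omega_j/h^2$. Insert these bounds in

$$
\sum_a\mathbb EZ(f_a)^2\le\frac{2}{nh^{2d}}\sum_{j=0}^ns_j. \tag{7}
$$

This gives the claim. ∎

**Lemma 4.3.** Assume (H1), (H2) and $h=h_k\le1$. For $x\in S$, let $\mathrm{osc}(x)$ be the supremum of $|\vartheta-\vartheta(x)|$ on $S\cap\mathcal B(x,h)$. There is a bounded function $U(x)\ge0$ of the sample with the following properties.

(a) $|\widehat\vartheta_k(x)-\vartheta(x)|\le C(\mathrm{osc}(x)+U(x))$. Moreover, $E_k(x)\le h$ when $U(x)\le c$.

(b) $U(x)$ is $C/(nh^{d+1})$-Lipschitz in each observation. It does not change when an observation moves between two positions whose covariates are outside $\mathcal B(x,h)$.

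(c) Under (H4) and (H5), inequality (5) holds.

**Proof:**

Let $\varphi(s)=\min\{1,(2-2s)_+\}$, which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Since $nh^d=3K2^dk$, we can fix a constant $\varepsilon\in(0,1/2)$ with $nK(2\varepsilon h)^d\le k/2$. Define

$$
\varphi_r(x')=\varphi\Big(\frac{\|x'-x\|}r\Big),\quad \chi(y)=\varphi\Big(\frac{|y-\vartheta(x)|}{2b}\Big),\quad f_s(x',y)=L\Big(\frac{\|x'-x\|}{sh}\Big)\psi(y-\vartheta(x)),
$$

and

$$
U(x)=|Z(\varphi_h)|+|Z(\varphi_{2\varepsilon h})|+|Z(\varphi_{\varepsilon h/2}\,\chi)|+|Z(f_1)|+\int_\varepsilon^1|Z(\partial_sf_s)|\,ds .
$$

Every function appearing here vanishes for $x'\notin\mathcal B(x,h)$. By (H6) and (H7), it is localized at $(x,h)$ after division by a constant. This gives (b). Part (c) follows from the Cauchy–Schwarz inequality and Lemma 4.2.

For (a), note that $n\mathbb E\varphi_h(A_0)\ge3k$ and $n\mathbb E\varphi_{2\varepsilon h}(A_0)\le k/2$. If $U(x)$ is below a small constant, then

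$$
\sum_i\varphi_h(A_i)\ge k>\sum_i\varphi_{2\varepsilon h}(A_i),
$$

and so $\varepsilon h<E_k(x)\le h$. Because of the truncation, we may assume from now on that $\mathrm{osc}(x)+U(x)$ is below a small constant.

Let $\Lambda(t)$ be the left side of (3) divided by $nh^d$. We have $\sup_{\varepsilon\le s\le1}|Z(f_s)|\le U(x)$. By (1), $|\mathbb Ef_s(W_0)|\le Ch^d\,\mathrm{osc}(x)$. Therefore

$$
|\Lambda(\vartheta(x))|\le U(x)+C\,\mathrm{osc}(x).
$$

Since $\mathrm{osc}(x)\le b/2$, (H1) and (H2) give $\mathbb E[\varphi_{\varepsilon h/2}(A_0)\chi(B_0)]\ge ch^d$. For $|t-\vartheta(x)|\le b$, (H6) and (H7) now yield

$$
|\Lambda(t)-\Lambda(\vartheta(x))|\ge \frac{c\,|t-\vartheta(x)|}{nh^d}\sum_{i=1}^n\varphi_{\varepsilon h/2}(A_i)\chi(B_i)\ge c'|t-\vartheta(x)|.
$$

As $\Lambda$ is monotone, all its zeros lie within $C(\mathrm{osc}(x)+U(x))$ of $\vartheta(x)$. ∎

We turn to the construction for the lower bound. Let $h\le1$ be a power of $\varrho$, and let $0<\delta\le1/2$. Select $l$ of the $h^{-d}$ cubes of side $h$, and number them $a=1,\dots,l$.

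Let $C_a$ be the subcube of side $\varrho h$ at the lowest corner of cube $a$, and let $v=(1-\varrho)he_1$. Translation by $v$ carries the restriction of $\mu_d$ to $C_a$ onto its restriction to $C_a+v$. Put

$$
u_a(x)=h^{-1}\mathrm{dist}(x,\mathbb R^D\setminus C_a),\qquad g_a(x)=u_a(x-v)-u_a(x).
$$

Then $|g_a|\le1/4$, and every sum $\sum_a\pm g_a$ is $2/h$-Lipschitz. The coordinates under $\mu_d$ have no atoms, so by self-similarity there is a constant $c_1>0$ with

$$
\mu_d\{u_a\ge c_1\}\ge c_1h^d. \tag{8}
$$

Let $q$ be the standard logistic density. It is even and unimodal, with $|(\log q)'|\le1$ and $|(\log q)''|\le1/2$. For $x$ in cube $a$, put

$$
p_0(x,y)=\frac{q(y-\delta g_a(x))+q(y+\delta g_a(x))}2,\qquad o_a(x,y)=\frac{q(y-\delta g_a(x))-q(y+\delta g_a(x))}2 .
$$

Set $o_a=0$ outside cube $a$, and $p_0(x,y)=q(y)$ outside the selected cubes. Let $o_a^+=o_a1_{\{y>0\}}$ and $o_a^-=-o_a1_{\{y<0\}}$. For a vector $z=(z_a^\pm)$ with entries in $[-1/\delta,1/\delta]$, define

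$$
p_z=p_0+\sum_{a=1}^l\big(z_a^+o_a^++z_a^-o_a^-\big).
$$

If $z_a^+=\theta_a$ and $z_a^-=-\theta_a$ with $\theta_a\in\{-1,1\}$, then

$$
p_z(x,y)=q(y-\delta\theta_ag_a(x))\quad\text{on cube }a. \tag{9}
$$

**Lemma 4.4.** Each $p_z$ is a probability density with respect to $\mu_d\otimes dy$.

Let $z(i)$, $i\in\mathbb Z$, be a stationary sequence of such vectors, whose $2l$ component sequences are mutually independent and each associated. Given this sequence, draw the $W_i$ independently with densities $p_{z(i)}$. Then $(W_i)$ is stationary and positively associated. It satisfies (H5) for $K\ge K_0$, and

$$
\Delta_j\le\delta^2h^{2d+2}\sum_{a,\pm}\mathrm{Cov}\big(z_a^\pm(0),z_a^\pm(j)\big),\qquad j\ge1. \tag{10}
$$

**Proof:**

The bound on $(\log q)'$ gives $|o_a|\le p_0\tanh(\delta|g_a|)\le\delta p_0/4$. Hence $3p_0/4\le p_z\le5p_0/4$.

By unimodality, $o_a^\pm$ has the sign of $g_a$ wherever it is nonzero. Also $o_a^\pm(x+v,y)=-o_a^\pm(x,y)$ for $x\in C_a$. Thus, for integrable $F$,

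$$
\frac{\partial}{\partial z_a^\pm}\iint Fp_z\,d\mu_d\,dy=\int_{C_a}\!\int\{F(x+v,y)-F(x,y)\}\,|o_a^\pm(x,y)|\,dy\,d\mu_d(x). \tag{11}
$$

The choice $F=1$ shows that $p_z$ has mass one. Given the hidden sequence, the covariates are independent with densities at most $5/4$. This proves (H5).

By (11), the conditional expectation of a nondecreasing function of the observations is nondecreasing in every $z_a^\pm(i)$. These hidden variables form an associated family, being a union of independent associated families (Esary et al. (1967)). For functions $F,G$ of disjoint sets of observations,

$$
\mathrm{Cov}(F,G)=\mathrm{Cov}(\mathbb E[F\mid z],\mathbb E[G\mid z]).
$$

Positive association follows.

Finally, (11) shows that $\langle A_i,e_1\rangle$ is the only coordinate of $W_i$ whose conditional mean depends on $z(i)$. This mean is affine in $z(i)$, with coefficients in $[0,\delta h^{d+1}]$. This gives (10). ∎

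**Lemma 4.5.** Let $K\ge K_0$ and $\delta\le h^\beta/2$. For $\theta\in\{-1,1\}^l$, there are positively associated processes $P_\theta\in\mathcal P(S_d)$ under which $W_0$ has density $q(y-\vartheta_\theta(x))$, where $\vartheta_\theta=\delta\sum_a\theta_ag_a$. If $\theta$ and $\theta'$ differ in one sign, the Kullback divergence between the two laws of $(W_1,\dots,W_n)$ is at most

$$
C\delta^2\min\big\{nh^d,\ 1/\Omega_n(l\,h^{2d+2})\big\}.
$$

**Proof:**

The stated marginal law satisfies (H1)–(H3). If the first term in the minimum is the smaller one, take independent observations. The bound on $(\log q)''$ then gives a divergence of at most $Cnh^d\delta^2$.

Otherwise, put $u=2lh^{2d+2}$, $\pi_0=1$, and $\pi_j=\min(1,\omega_j/u)$ for $j\ge1$. The numbers $w_t=\pi_{t-1}-\pi_t$, $t\ge1$, are nonnegative and sum to one. Define

$$
\Gamma(j)=\sum_{t\ge1}w_t\,(1-|j|/t)_+ .
$$

Then $\Gamma(0)=1$ and $0\le\Gamma(j)\le\pi_{|j|}$.

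Partition $\mathbb Z$ into intervals of length $t$, with a uniform random shift. The probability that $i$ and $j$ lie in the same interval is $(1-|i-j|/t)_+$. At most $n/t+2\le3n/\min(t,n)$ intervals meet $\{1,\dots,n\}$. By the Cauchy–Schwarz inequality, for all real $y_1,\dots,y_n$,

$$
\sum_{i,j\le n}y_iy_j\Gamma(i-j)\ge\Big(\sum_iy_i\Big)^2\sum_tw_t\frac{\min(t,n)}{3n}\ge\tau\Big(\sum_iy_i\Big)^2,\qquad\tau=\frac{\Omega_n(u)}3. \tag{12}
$$

Here we used $\sum_tw_t\min(t,n)=\sum_{j=0}^{n-1}\pi_j$. In particular, $\Gamma$ is a covariance function.

Let $G_a^\pm$ be independent centered stationary Gaussian sequences with covariance $\Gamma$. They are associated, because their covariances are nonnegative (Pitt (1982)). Choose $\eta$ with $\mathbb P(|N(0,1)|\le\eta)=\delta$, so that $\eta\le2\delta$. Apply Lemma 4.4 to

$$
z_a^\pm(i)=\delta^{-1}\,\mathrm{sign}\big(G_a^\pm(i)\pm\theta_a\eta\big).
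$$

We have $\mathbb Ez_a^\pm(i)=\pm\theta_a$, and $p_z$ is affine in $z$. So (9) gives the required marginal law.

A Hermite expansion gives $\mathrm{Cov}(f(G),f(G'))\le\mathrm{Cov}(G,G')\,\mathrm{Var}f(G)$ for jointly Gaussian standard variables with nonnegative correlation. Hence (10) yields $\Delta_j\le u\,\Gamma(j)\le\omega_j$, and (H4) holds.

By (12), $(G_a^\pm(i))_{i\le n}$ has the law of $\sqrt\tau\,\xi\,(1,\dots,1)+G'$, where $\xi$ is standard normal and independent of the Gaussian vector $G'$. The divergence between its shifts by $\eta$ and by $-\eta$ is therefore at most $2\eta^2/\tau$.

Changing one sign affects two of these vectors. The sample is drawn from the shifted vectors by a rule that does not involve $\theta$. Its divergence is thus at most $4\eta^2/\tau\le C\delta^2/\Omega_n(lh^{2d+2})$. ∎

**Corollary 4.1.** Let $\gamma\in\{\gamma_1,\gamma_2\}$.

(i) $r_n(\gamma)=O(n^{-2\beta/(2\beta+d)})$ if and only if $\omega_j=O(j^{-\gamma})$.

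(ii) If $\omega_j=\omega_1j^{-\alpha}$, then

$$
r_n(\gamma)\asymp\begin{cases}n^{-2\beta/(2\beta+d)},&\alpha\ge\gamma,\\ n^{-2\beta/(2\beta+\gamma d/\alpha)},&1<\alpha<\gamma,\\ (\log n/n)^{2\beta/(2\beta+\gamma d)},&\alpha=1,\\ n^{-2\alpha\beta/(2\beta+\gamma d)},&0<\alpha<1.\end{cases}
$$

**Proof:**

For (ii), put $J=(n/k)^{\gamma/\alpha}$. When $J\le n/2$, the term $\Omega_n((k/n)^\gamma)$ has order $J/n$, $(J/n)\log(n/J)$ or $(J/n)^\alpha$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. When $J>n/2$, it has order one. Moreover, $J/n\le1/k$ if $\alpha\ge\gamma$, and $J/n\ge1/k$ otherwise. Balancing against $(k/n)^{2\beta/d}$ proves (ii) and the sufficiency in (i).

For the necessity, put $M_n=n^{d/(2\beta+d)}$. For some $C'$ independent of $n$, the minimizing $k$ satisfies

$$
k/n\le C'/M_n,\qquad\sum_{j\le n}\min\{1,\omega_j(n/k)^\gamma\}\le C'M_n.
$$

Take $j=\lceil2C'M_n\rceil$, which is at most $n$ for large $n$. Monotonicity forces $\omega_j\le(k/n)^\gamma=O(j^{-\gamma})$. Every large integer $j$ arises in this way. ∎

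### 4.2. The uniform rate

**Theorem 4.2.** Let $\omega_j=\omega_1j^{-\alpha}$, and put

$$
r_n^*=r_n(\gamma_2)+(\log n/n)^{2\beta/(2\beta+d)}.
$$

For every $S$ and all large $n$, there is an estimator $T$, which uses $S$, with $\sup_{\mathcal P(S)}R_\infty(T)\le Cr_n^*$. For $K\ge K_0$ and large $n$, every estimator satisfies $\sup_{\mathcal P(S_d)}R_\infty(T)\ge cr_n^*$.

Thus the uniform rate of independent data is attainable on $S_d$ exactly when $\alpha\ge2+2/d$.

**Proof:**

*Lower bound.* The term $r_n(\gamma_2)$ comes from Theorem 4.1, since $R_\infty\ge R_2$.

For the other term, take a power $h$ of $\varrho$ of order $(\log n/n)^{1/(2\beta+d)}$, and a small multiple $\delta$ of $h^\beta$. Consider independent data with logistic noise and the $h^{-d}$ regression functions $\delta g_a$. Their uniform distances are at least $c\delta$. Their divergences are at most $Cnh^d\delta^2\le\frac14\log h^{-d}$. Fano's inequality gives the bound.

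*Upper bound for $\alpha\le1$.* Write $\kappa=2d+2$. Let $x_1,\dots,x_M$ be a maximal $h$-separated subset of $S$, where $h=h_k$. Put $T(x)=\widehat\vartheta_k(x_a)$, where $x_a$ is the point nearest to $x$. By (H3), (4) and (5) with $l=M\le Ch^{-d}$,

$$
R_\infty(T)\le Ch^{2\beta}+C\sum_a\mathbb EU(x_a)^2\le Ch^{2\beta}+\frac C{nh^\kappa}\sum_{j\le n}j^{-\alpha}.
$$

The best $k$ gives $Cr_n(\gamma_2)$, by Corollary 4.1.

*Upper bound for $\alpha>1$.* Let $m$ be odd and $N=\lfloor n/(2m)\rfloor$. Take $m$ blocks of $N$ consecutive observations, separated by gaps of length $N$. Put $h=2(3Kk/N)^{1/d}$, and choose $x_1,\dots,x_M$ as before. Let $T(x)$ be the median, over the blocks, of the kNN M-estimates at the nearest $x_a$.

Let $U_{\ell a}$ be the variable $U(x_a)$ computed from block $\ell$, and let $U^*=\max_a\mathrm{median}_\ell\,U_{\ell a}$. By (4) and the truncation,

$$
\sup_S|T-\vartheta|\le C\{h^\beta+\min(1,U^*)\}.
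$$

Number the points so that $v_a=\mathbb EU_{1a}^2$ is nonincreasing. Apply (5) to the first $a$ points and use $\Omega_N(u)\le Cu^{-1/\alpha}/N$. This gives

$$
v_a\le C\Big\{\frac1k+a^{-1/\alpha}\,\frac{h^{-\kappa/\alpha}}N\Big\}. \tag{13}
$$

There are two cases.

- If $\alpha\ge\gamma_2$, take $m\asymp\log n$ with $m\ge8+4\log_2M$, which is possible because $M\le Cn$. Choose $k$ with $h^{2\beta}\asymp1/k$. Then $h^{-\kappa/\alpha}/N\le Ch^{2\beta}$ and $v_a\le Ch^{2\beta}$.
- If $1<\alpha<\gamma_2$, put $\zeta=\kappa/\alpha-d>0$ and take a constant $m\ge\max(8\alpha,4d/\zeta)$. Choose $k$ with $h^{2\beta}\asymp h^{-\kappa/\alpha}/N$. Then (13) gives $v_a\le Ch^{2\beta}(h^\zeta+a^{-1/\alpha})$, and $\sum_{a\le M}(h^\zeta+a^{-1/\alpha})^{m/4}\le C$.

In both cases $h^{2\beta}\le Cr_n^*$ and $\omega_Nh^{-\kappa}\le Ch^{2\alpha\beta}$. For $t$ above a large multiple of $h^\beta$, Lemma 4.6 below therefore gives

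$$
\mathbb P(U^*\ge t)\le Ch^{4\beta}t^{-4}+Ch^{2\alpha\beta}t^{-2}.
$$

Integrating against $2t\,dt$ up to $t=1$, we obtain

$$
\mathbb E\min(1,U^*)^2\le Ch^{2\beta}+Ch^{2\alpha\beta}\log(1/h)\le Ch^{2\beta}.
$$

This completes the proof. ∎

**Lemma 4.6.** With the notation of the preceding proof, for every $t>0$,

$$
\mathbb P(U^*\ge t)\le\sum_{a=1}^M\Big(\frac{64v_a}{t^2}\Big)^{m/4}+\frac{C\omega_N}{t^2h^\kappa}.
$$

**Proof:**

Put $Y_{\ell a}=1-\varphi(U_{\ell a}/t)$ and $\overline Y_a=m^{-1}\sum_\ell Y_{\ell a}$. Fix a smooth compactly supported function $H:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,1]$ and $0$ on $(-\infty,1/4]$. Then

$$
\mathbb P(U^*\ge t)\le\sum_a\mathbb EH(\overline Y_a).
$$

If $H(\overline Y_a)>0$, more than $m/4$ of the $U_{\ell a}$ exceed $t/2$. For independent copies of the blocks, Chebyshev's inequality bounds the probability of this event by

$$
2^m(4v_a/t^2)^{m/4}=(64v_a/t^2)^{m/4}.
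$$

To compare with independent blocks, put $X_{\ell a}=\exp(\mathrm isY_{\ell a}/m)$ for real $s$. Telescoping gives

$$
\sum_a\Big|\mathbb E\prod_\ell X_{\ell a}-\prod_\ell\mathbb EX_{\ell a}\Big|\le\sum_{\ell=2}^m\sum_a\Big|\mathrm{Cov}\Big(\prod_{\ell'<\ell}X_{\ell'a},\,X_{\ell a}\Big)\Big|.
$$

By Lemma 4.3(b), Lemma 4.1 applies to each inner sum with $\lambda=C|s|/(mtNh^{d+1})$. It involves at most $mN^2$ pairs of times, all at lags above $N$. The total is therefore at most $Cs^2\omega_N/(t^2h^\kappa)$. Fourier inversion finishes the proof, since $\int s^2|\widehat H(s)|\,ds<\infty$. ∎

### 4.3. The number of neighbors and the role of (H5)

For independent data, $k\to\infty$ and $k/n\to0$ ensure the consistency of kNN regression (Stone (1977)). Under slow covariance decay, more neighbors are needed.

**Theorem 4.3.** Let $\omega_j=\omega_1j^{-\alpha}$, $K\ge K_0$, $k=k_n\to\infty$ and $k/n\to0$. Then

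$$
\sup_{\mathcal P(S_d)}R_1(\widehat\vartheta_k)\to0\quad\text{if and only if}\quad k/n^{1-\alpha/\gamma_1}\to\infty .
$$

The condition is automatic exactly when $\alpha\ge1+2/d$.

**Proof:**

The condition says that $n^{-\alpha}(n/k)^{\gamma_1}\to0$. For every $\epsilon>0$,

$$
\Omega_n((k/n)^{\gamma_1})\le\epsilon+\omega_1(\epsilon n)^{-\alpha}(n/k)^{\gamma_1}.
$$

Sufficiency therefore follows from Theorem 4.1.

Conversely, suppose that $(k/n)^{\gamma_1}=O(n^{-\alpha})$ along a subsequence. Fix a large number $\Theta$, and a power $h$ of $\varrho$ with $\Theta h_k\le h\le\Theta h_k/\varrho$. Select all cubes of side $h$.

In Lemma 4.4, let the $z_a^\pm$ be independent stationary Markov chains on $\{-1,1\}$ that switch with probability $1/n\le1/2$. They are associated, because they can be generated by nondecreasing functions of independent variables. The marginal density is $p_0$, which is even in $y$. So (H1)–(H3) hold with $\vartheta=0$. By (10),

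$$
\Delta_j\le2\delta^2h^{d+2}e^{-2j/n}\le\omega_1j^{-\alpha},
$$

provided that $\delta$ is small enough, depending on $\Theta$ but not on $n$. The process thus belongs to $\mathcal P(S_d)$.

Fix $x\in S_d$ with $u_a(x)\ge c_1$. With probability at least $(2e)^{-2}$, we have $z_a^+(i)=1$ and $z_a^-(i)=-1$ for all $1\le i\le n$. Condition on a hidden sequence with this property. By (9), the sample can be coupled with an independent sample of density $q(y-\delta g_a(\cdot))$, so that both have the same observations in cube $a$.

Apply Lemma 4.3, which does not use (H3), to the independent sample. There $\mathbb EU(x)^2\le C/k$. Hence, with probability tending to one, uniformly in $x$,

$$
E_k(x)\le h_k\qquad\text{and}\qquad|\widehat\vartheta_k(x)-\delta g_a(x)|\le C\delta/\Theta .
$$

For large $\Theta$, the set $S_d\cap\mathcal B(x,h_k)$ lies inside cube $a$. The two estimates then coincide, and their absolute value is at least $c_1\delta/2$. By (8), the points $x$ considered have total mass at least $c_1$. So $R_1(\widehat\vartheta_k)\ge c\delta^2$ for large $n$ in the subsequence. ∎

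**Proposition 4.1.** Suppose that $\omega_j=\omega_1j^{-\alpha}$ with $\alpha\ne\gamma_1$. Then $R_1(\widehat\vartheta_k)\le CQ_{n,k}(\gamma_1)$ under (H1)–(H4) alone.

**Proof:**

For $r\le1$, take a maximal $r$-separated set of points $x_a'$ in $S$, and put $\phi_a=\varphi(\|\cdot-x_a'\|/(3r))$. By (H1) and Lemma 4.1,

$$
\mathbb P(\|A_0-A_j\|\le r/2)\le\sum_a\mathbb E\,\phi_a(A_0)\phi_a(A_j)\le C(r^d+\omega_j/r^2).
$$

The resulting bound on the probability is trivial for $r>1$.

Let $p=k/n$ and $h=h_k\le1$, and return to the numbers $s_j$ of Lemma 4.2. Without (H5), we still have

$$
s_j\le C\,\mathbb P(\|A_0-A_j\|\le6h)+Ch^d.
$$

If $\omega_j>p^{\gamma_1}$, take for $r$ a large multiple of $\omega_j^{1/(d+2)}$, so that $r\ge12h$. This gives $s_j\le C\omega_j^{1/\gamma_1}$. For the other lags, keep $s_j\le C\omega_j/h^2$.

By (7), inequality (6) now holds with the extra term $Ck^{-1}\sum_{j<J}\omega_j^{1/\gamma_1}$, where $J=(\omega_1p^{-\gamma_1})^{1/\alpha}$. If $\alpha>\gamma_1$, this term is at most $C/k$. If $\alpha<\gamma_1$ and $1<J\le n$, it is at most $CJp/k=CJ/n\le C\Omega_n(p^{\gamma_1})$. If $J\le1$, it vanishes. If $J>n$, then $\Omega_n(p^{\gamma_1})=1$ and the claim is trivial. ∎

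### 4.4. Higher smoothness

**Theorem 4.4.** Let $d$ be an integer, $\mathcal G=\mathbb R^d$, $S=[0,1]^d$ and $\beta>1$. Replace (H3) by the condition that the usual Hölder norm of order $\beta$ of $\vartheta$ is at most $K$. Then Theorems 4.1 and 4.2 and Corollary 4.1 remain true, with a local polynomial M-estimator of bandwidth $h_k$ in place of $\widehat\vartheta_k$.

**Proof:**

For the lower bounds, replace $u_a$ by a rescaled copy of a fixed nonzero smooth bump, supported inside $C_a$ and with values in $[0,1/4]$. The functions $\vartheta_\theta$ have Hölder norm at most $K$ when $\delta$ is a small multiple of $h^\beta$. Nothing else changes.

For the upper bounds, fix $x$ and $h=h_k\le1$. Let $P(x')$ be the vector of monomials of degree less than $\beta$ in $(x'-x)/h$. Put $L_x(x')=L(\|x'-x\|/h)$ and

$$
\Xi(t)=\frac1{nh^d}\sum_{i=1}^nL_x(A_i)\,P(A_i)\,\psi\big(B_i-\langle t,P(A_i)\rangle\big).
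$$

The map $-\Xi$ is the gradient of a convex function. Let $\widehat t$ be its zero of smallest norm, or $0$ if there is none. The fit is $\langle\widehat t,P\rangle$, truncated to $[-K,K]$.

Let $\langle t^*,P\rangle$ be the Taylor polynomial of $\vartheta$ at $x$, and put $\chi(x',y)=\varphi(|y-\langle t^*,P(x')\rangle|/(2b))$. Define $U(x)$ as the sum of $|Z(f)|$ over the entries $f$ of

$$
L_xP\,\psi(y-\langle t^*,P\rangle)\qquad\text{and}\qquad L_xPP^{\top}\chi .
$$

These entries are localized up to a constant and vanish outside $\mathcal B(x,h)$. So parts (b) and (c) of Lemma 4.3 hold. Taylor's formula and (1) give $|\Xi(t^*)|\le Ch^\beta+U(x)$.

The cube contains an orthant of $\mathcal B(x,h/2)$, and (H1) bounds the density of $\mu$ from below. By (H2), the matrix $h^{-d}\mathbb E[L_xPP^\top\chi]$ therefore has smallest eigenvalue at least $c$ for small $h$. If $h^\beta+U(x)$ is small, (H6) gives

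$$
\langle\Xi(t^*)-\Xi(t),\,t-t^*\rangle\ge c\,|t-t^*|^2\qquad\text{for }|t-t^*|\le c .
$$

By convexity, zeros exist, and they all lie within $C(h^\beta+U(x))$ of $t^*$.

The fit is thus within $C(h^\beta+U(x))$ of $\vartheta$ on all of $S\cap\mathcal B(x,h)$. When $h^\beta+U(x)$ is not small, the same holds by truncation. This replaces (4). In Theorem 4.2, evaluate at $x$ the polynomials fitted at the nearest $x_a$. The remaining arguments are unchanged. ∎

## 5. An illustration

Take a Lipschitz regression function on $[0,1]$, so that $d=\beta=1$, and covariances bounded by $j^{-\alpha}$. Table 1 lists the orders given by Theorems 4.1 and 4.2.

**Table 1.** Minimax squared risks for $d=\beta=1$

| $\alpha$ | Integrated | Pointwise | Uniform |
|---|---|---|---|
| $1/2$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $1$ | $(\log n/n)^{2/5}$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/3}$ |
| $2$ | $n^{-4/7}$ | $n^{-1/2}$ | $n^{-1/2}$ |
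| $3$ | $n^{-2/3}$ | $n^{-3/5}$ | $n^{-3/5}$ |
| $\ge4$ | $n^{-2/3}$ | $n^{-2/3}$ | $(\log n/n)^{2/3}$ |

At $\alpha=2$ the covariances are summable, so sample means converge at the usual speed. Yet no regression estimator attains $n^{-2/3}$ in the worst case.

Lemma 4.4 explains why. Moving a mass of order $h^d$ over a distance $h$ changes the local relation between covariate and response by a constant amount. It contributes only $h^{2d+2}$ to the covariances. Doing so independently in all $h^{-d}$ cells contributes $h^{d+2}$. These two powers give the two thresholds.

## 6. Conclusion

Under (H1)–(H7), a single formula gives the integrated and pointwise minimax rates on $S_d$, for every nonincreasing covariance bound tending to zero. The kNN M-estimator attains these rates on every support satisfying (H1). Exponential decay is far from necessary: the exact exponents are $1+2/d$ for the integrated risk and $2+2/d$ for the pointwise risk. Among polynomial bounds, the second is also the threshold for the uniform rate.

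Our estimators use the values of $\beta$, $d$, $K$ and $(\omega_j)$. We do not address adaptation to these quantities, discontinuous kernels, or designs with exponentially small ball probabilities.
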